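# Hidden Monotonicity and Polynomial Solvability of Extended Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended linear complementarity problem (XLCP) asks for complementary vectors $x,y$ with $Mx-Ny$ in a polyhedron $\mathcal P$. Its standard reformulations have no spurious stationary points when $MN^\top$ is copositive on the dual of the recession cone of $\mathcal P$. We prove that this condition holds exactly when the constraint polyhedron contains the graph of a maximal monotone operator, possibly a nonlinear one. We then replace complementarity by an arbitrary block-separable maximal monotone relation, accessed through its resolvent. We give an algorithm that turns a feasible convex combination of points of this relation into a single $\varepsilon$-feasible point of it. Copositivity may be weakened to a $P_*(\kappa)$ inequality under an unknown block scaling. The number of linear programs and resolvent evaluations is polynomial in the dimension, in $\kappa$, and in the logarithms of $1/\varepsilon$, the range of the scaling and the size of the starting points. No smoothness, interior point or bound on the solutions is assumed. In particular, rational copositive XLCPs can be solved exactly in polynomial time.

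**Keywords:** complementarity problems, copositivity, monotone operators, bilinear program, potential reduction

## 1. Introduction

The extended monotone complementarity problem (EMCP) is to find $w=(x,y)\in\Re^{2n}$ satisfying

$$Mx-Ny\in\mathcal P,\qquad -y\in A(x). \tag{1}$$

Here $M$ and $N$ are $m\times n$ matrices and $\mathcal P$ is a polyhedron. The operator is $A=A_1\times\dots\times A_p$, where $A_i$ is maximal monotone on a block of $n_i$ coordinates. We write $\mathcal F$ for the polyhedron given by the first condition, which we assume nonempty, and $\Gamma=\Gamma_1\times\dots\times\Gamma_p$ for the set given by the second.

If $A$ is the normal cone operator of $\Re^n_+$, then (1) is the XLCP of Mangasarian and Pang [15]. Other choices give complementarity over arbitrary closed convex cones, and variational inequalities with nonsmooth monotone terms.

The XLCP is usually approached by minimizing $\langle x,y\rangle$ over $\mathcal F\cap\Re^{2n}_+$. By [15], all Karush-Kuhn-Tucker (KKT) points of this bilinear program are solutions provided

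$$\langle MN^\top v,v\rangle\ge0\quad\text{for all }v\in(0^+\mathcal P)^*. \tag{2}$$

Gowda [7] weakened (2) to X-row-sufficiency. Solodov [21] showed that (2) plays the same role for bound constrained and unconstrained reformulations. These theorems ensure that a descent method does not stop at a wrong point. They leave open what structure (2) expresses and how much work a solution takes. The condition looks far from convexity: it permits nonconvex solution sets, and verifying it is coNP-complete [18].

Polynomial bounds are known in several neighboring settings. Closest to ours, Ye [23] applied potential reduction to a problem equivalent to the XLCP. He obtained an approximation scheme for stationary points, and polynomial time for a special class of monotone type. For the classical LCP, interior point methods are polynomial in the input length and the handicap $\kappa$ [11]. E.-Nagy and Végh [5] replaced $\kappa$ by its best value under rescaling; see also [14]. Extensions require symmetric cones [12] or smoothness conditions on the nonlinearity [10]. Cutting plane methods need no smoothness, but rely on monotonicity [13, 19] or the Minty condition [1].

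This paper has two main results. The first identifies condition (2): it holds if and only if $\mathcal F$ contains the graph of a maximal monotone operator (Theorem 1). Such a graph can be built one point at a time by convex programming. A copositive problem therefore contains a monotone one, although the latter may have to be nonlinear.

The second result is an algorithm that also works when no such graph exists. Let

$$s_i(v):=\langle (M^\top v)_i,(N^\top v)_i\rangle,$$

where subscripts denote blocks. We assume that there are weights $d_i\in[1/\Delta,1]$, which need not be known, such that

$$\sum_i d_i\,(-s_i(v))_+\le(1+4\kappa)\sum_i d_i\,(s_i(v))_+\quad\text{for all }v\in(0^+\mathcal P)^*. \tag{3}$$

For $\kappa=0$ and $\Delta=1$ this is (2). For scalar blocks it implies X-row-sufficiency. By compactness, it holds for some finite $\kappa$ whenever $\max_i s_i(v)>0$ for all $v\in(0^+\mathcal P)^*$ with $(M^\top v,N^\top v)\ne0$.

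Under (3), suppose we are given a point of $\mathcal F$ written as a convex combination of points of $\Gamma$ of norm at most $R_0$. Theorem 3 finds a point of $\Gamma$ within $\varepsilon$ of $\mathcal F$. The number of linear programs and resolvent evaluations is polynomial in $n$, $\kappa$ and $\ln(\Delta R_0/\varepsilon)$. To our knowledge, no such bound was available for general monotone $A$, even when $N=I$, $\mathcal P$ is a point and $M$ is a nonmonotone $P_*(\kappa)$ matrix. The dependence on $\kappa$ is not logarithmic, so we do not settle the complexity of all X-row-sufficient problems.

Several ingredients are borrowed. Lemma 1 adapts the extension argument of Kirszbraun and of Debrunner and Flor [4]. The existence part of Theorem 1 is close to a theorem of Martínez-Legaz and Svaiter [16]. Our lifting is related to Fitzpatrick's representation [6], to the homogeneous model [2] and to accuracy certificates [19]. The potential follows [11, 23], its determinant term is suggested by barycentric spanners [3], and the idea of learning a scaling from failed runs comes from [5].

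Section 2 treats monotone subproblems. Section 3 introduces a bilinear program for (1), and Section 4 gives the algorithm and its consequences. Section 5 lists open questions.

We write $\mathcal P=\{u\mid Gu\ge g\}$, so that $(0^+\mathcal P)^*=\{G^\top\mu\mid\mu\ge0\}$. The recession cone of $\mathcal F$ and its dual are

$$\mathcal K=\{(x,y)\mid G(Mx-Ny)\ge0\},\qquad \mathcal K^*=\{(M^\top v,-N^\top v)\mid v\in(0^+\mathcal P)^*\}.$$

Unmarked norms are Euclidean. A set of pairs is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for any two of its members. By Minty's theorem [17], such a set is maximal monotone if and only if $x+y$ takes every value on it, and then $x-y$ is a nonexpansive function of $x+y$. Hence for each $z$ there is a unique $J(z)=(x,y)\in\Gamma$ with $x-y=z$. The map $J$ acts blockwise and is nonexpansive on each block. Evaluating it is our only access to $A$. Arithmetic and oracles are exact, and bit complexity is considered only in Corollary 3.

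## 2. Monotone Subproblems

Condition (2) says that $\langle a,b\rangle\le0$ on $\mathcal K^*$, or equivalently

$$\|a+b\|\le\|a-b\|\quad\text{for all }(a,b)\in\mathcal K^*. \tag{4}$$

We first show that this allows a finite monotone set to be extended inside $\mathcal F$.

**LEMMA 1** *Suppose that (2) holds. Let $\{w^1,\dots,w^r\}$ be a nonempty monotone subset of $\mathcal F$, and let $z\in\Re^n$. Then the convex program*

$$\text{minimize }\ \max_k\,\bigl(-\langle x-x^k,y-y^k\rangle\bigr)\quad\text{subject to }\ (x,y)\in\mathcal F,\ \ x+y=z \tag{5}$$

*has a solution, and its optimal value is nonpositive.*

**Proof:** By (4), $(c,c)\in\mathcal K^*$ only for $c=0$. So $x+y$ takes every value on $\mathcal K$, and (5) is feasible. On the constraint set,

$$-4\langle x-x^k,y-y^k\rangle=\|(x-y)-(x^k-y^k)\|^2-\|z-x^k-y^k\|^2.$$

These functions are convex and coercive there, so a minimizer $w$ exists.

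The optimality conditions give convex weights $\pi_k$, supported on the maximal terms, such that $w$ also minimizes their weighted sum. With $\bar w=\sum_k\pi_kw^k\in\mathcal F$, this sum is

$$-\langle x-\bar x,y-\bar y\rangle-\tfrac12\sum_{k,l}\pi_k\pi_l\langle x^k-x^l,y^k-y^l\rangle.$$

The double sum is nonnegative. It therefore suffices to prove $\langle X,Y\rangle\ge0$ for $(X,Y)=w-\bar w$.

The KKT conditions read $-(Y,X)=(a,b)+(c,c)$, where $(a,b)\in\mathcal K^*$ and $w$ minimizes $\langle(a,b),\cdot\rangle$ over $\mathcal F$. Thus $a-b=X-Y$, and

$$0\ge2\langle a,X\rangle+2\langle b,Y\rangle=\langle a+b,X+Y\rangle+\|X-Y\|^2.$$

By (4), $\|X-Y\|^2\le\|X-Y\|\,\|X+Y\|$. Hence $\langle X,Y\rangle\ge0$. ∎

**THEOREM 1** *The following are equivalent:*

*(i) $MN^\top$ is copositive on $(0^+\mathcal P)^*$.*

*(ii) $\mathcal F$ contains the graph of a maximal monotone operator.*

*(iii) Every monotone subset of $\mathcal F$ extends to such a graph contained in $\mathcal F$.*

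**Proof:** Assume (i). By Zorn's lemma, a given monotone subset lies in a set $S$ that is maximal among the monotone subsets of $\mathcal F$. Fix $z$. The sets

$$\{w\in\mathcal F\mid x+y=z,\ \langle x-x',y-y'\rangle\ge0\},\qquad w'\in S,$$

are compact, and by Lemma 1 any finitely many of them intersect. A point common to all of them belongs to $S$, by maximality. Thus $x+y$ takes every value on $S$, and Minty's theorem gives (iii). Clearly (iii) implies (ii).

Assume (ii), and write $x-y=u(x+y)$ on the graph, with $u$ nonexpansive. Each $(a,b)\in\mathcal K^*$ defines a linear function bounded below on $\mathcal F$. Hence $\langle a+b,z\rangle+\langle a-b,u(z)\rangle$ is bounded below in $z$. At $z=-t(a+b)$ with $t>0$, it is at most

$$\text{const}-t\|a+b\|^2+t\|a-b\|\,\|a+b\|.$$

Letting $t\to\infty$ gives (4). ∎

For $n\ge5$, a copositive matrix need not be the sum of a positive semidefinite and a nonnegative matrix [8]. This decomposition is restored once the semidefinite part may be nonlinear.

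**COROLLARY 1** *A matrix $H$ is copositive on $\Re^n_+$ if and only if there is a monotone map $f$ on $\{0\}\cup\operatorname{int}\Re^n_+$ with $f(0)=0$ and $f(x)\le Hx$.*

**Proof:** Such a map gives $0\le\langle x,f(x)\rangle\le\langle x,Hx\rangle$.

Conversely, Theorem 1 with $M=H$, $N=I$ and $\mathcal P=\Re^n_+$ gives a maximal monotone graph through the origin on which $y\le Hx$. Fix $x^0>0$. For $\lambda>0$, take the point of the graph with $x+\lambda y=x^0$. Since $\langle x,y\rangle\ge0$, we have $\|x\|\le\|x^0\|$ and $\langle x^0,y\rangle\ge0$. Together with $y\le Hx$, this bounds $y$ uniformly in $\lambda$. As $\lambda\to0$, closedness of the graph yields a point $(x^0,y^0)$ on it. Put $f(x^0)=y^0$. ∎

Lemma 1 also lets an algorithm for monotone problems build the graph as it runs. We illustrate this for set-valued contractions, whose complexity is studied in [22]. We use the following result [9]. For a Euclidean contraction of a ball of radius $\varrho$, with factor $1-\delta$, the ellipsoid method finds a point within $\varepsilon$ of the fixed point in a number of steps polynomial in $n$, $\ln(1/\delta)$ and $\ln(2+\varrho/\varepsilon)$.

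**COROLLARY 2** *Let $T:\Re^n\rightrightarrows\Re^n$ have nonempty values and a convex polyhedral graph, and be nonexpansive in the Hausdorff metric. Let $f$ be a contraction with factor $1-\delta$, given by an oracle, and let $r=\operatorname{dist}(0,T(f(0)))$. A point $z$ with $\operatorname{dist}(z,T(f(z)))\le\varepsilon$ can be found using a number of evaluations of $f$ and programs (5) polynomial in $n$, $\ln(1/\delta)$ and $\ln(2+r/\varepsilon)$.*

**Proof:** Let $\mathcal F=\{(x,y)\mid x-y\in T(x+y)\}$. Its monotone subsets are the nonexpansive partial selections of $T$. From a fixed point of $\mathcal F$ we can change $x+y$ arbitrarily while changing $x-y$ by no more. The last part of the proof of Theorem 1 uses only this property, so (4) holds.

Start the selection $s$ by letting $s(f(0))$ be the least norm point of $T(f(0))$. Every nonexpansive extension makes $s\circ f$ a contraction of the ball of radius $r/\delta$. Run the ellipsoid method with accuracy $\varepsilon/2$, extending $s$ by Lemma 1 whenever a value is requested. By Theorem 1, the answers at every stage agree with one global nonexpansive selection. The method therefore stops within the stated bound, at distance at most $\varepsilon/2$ from a point $z^*\in T(f(z^*))$. The claim follows since $T\circ f$ is nonexpansive. ∎

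## 3. The Bilinear Program

When (2) fails, Theorem 1 rules out a maximal monotone graph in $\mathcal F$. We turn instead to a bilinear program. In the XLCP, a nonnegative pair is a convex combination of complementary pairs. For general $\Gamma$ we work with such combinations directly, recording one extra number per block.

Let $V_i=\Re\times\Re^{n_i}\times\Re^{n_i}\times\Re$, with elements $(\sigma,x,y,t)$ and the symmetric form

$$B_i\bigl((\sigma,x,y,t),(\sigma',x',y',t')\bigr)=\sigma t'+\sigma't+\langle x,y'\rangle+\langle x',y\rangle.$$

The *lift* of $w=(x,y)\in\Gamma_i$ is $\hat w=(1,x,y,-\langle x,y\rangle)$. For two points of $\Gamma_i$,

$$B_i(\hat w,\hat w')=-\langle x-x',y-y'\rangle\ge0. \tag{6}$$

Fix $R\ge1$. Let $\mathcal C_i$ be the convex cone generated by the lifts of the points of $\Gamma_i$ of norm at most $R$, together with the $2n_i+1$ *auxiliary* vectors

$$(0,0,0,1),\qquad \bigl(0,\tfrac1{2R}e_k,0,1\bigr),\qquad \bigl(0,0,\tfrac1{2R}e_k,1\bigr),\qquad k=1,\dots,n_i,$$

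where the $e_k$ are the unit vectors. The auxiliary vectors make the cone full-dimensional.

Put $V=\prod_iV_i$, $\mathcal C=\prod_i\mathcal C_i$ and $D=\dim V=2n+2p$. Given weights $\omega_i\ge1$, put $B=\sum_i\omega_iB_i$. We regard each $V_i$ as a subspace of $V$. For $\zeta\in V$, we write $\sigma_i(\zeta)$ for the first coordinate of block $i$, and $w(\zeta)=(x(\zeta),y(\zeta))$ for the collected middle coordinates. Call $\xi$ *normalized* if $\sigma_i(\xi)=1$ for all $i$. The bilinear program is

$$\text{minimize }B(\xi,\xi)\quad\text{subject to }\ \xi\in\mathcal C\text{ normalized},\ \ w(\xi)\in\mathcal F. \tag{7}$$

For a normalized $\xi\in\mathcal C$ we abbreviate $(x,y)=w(\xi)$, $\gamma_i=B_i(\xi_i,\xi_i)$ and $\gamma=B(\xi,\xi)$.

**LEMMA 2** *Let $\xi\in\mathcal C$ be normalized.*

*(a) $B_i\ge0$ on $\mathcal C_i\times\mathcal C_i$. In any representation of $\xi_i$ by generators, the auxiliary coefficients sum to at most $\gamma_i$.*

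*(b) For $w'\in\Gamma$, we have $B_i(\xi_i,\hat w'_i)=\gamma_i/2-\langle x'_i-x_i,y'_i-y_i\rangle$.*

*(c) If all blocks of $w'=J(x-y)$ have norm at most $R$, then $\|w'-w(\xi)\|^2\le\gamma$.*

**Proof:** The form $B_i$ is nonnegative on two lifts by (6), and on two auxiliary vectors by inspection. On a generating lift and an auxiliary vector it is at least $1/2$. The coefficients of the lifts in $\xi_i$ sum to one, so (a) follows.

Part (b) follows by expansion from $\gamma_i=2t_i+2\langle x_i,y_i\rangle$. In (c) we have $x'-x=y'-y$, so (a) and (b) give $2\|x'_i-x_i\|^2\le\gamma_i$. Now sum over $i$. ∎

Given $\beta>0$ and multipliers $\alpha\in\Re^p$ and $v\in(0^+\mathcal P)^*$, define the linear function

$$\varphi(\zeta)=\beta B(\xi,\zeta)-\sum_i\alpha_i\sigma_i(\zeta)-\langle v,Mx(\zeta)-Ny(\zeta)\rangle. \tag{8}$$

At a KKT point of (7), such a function is nonnegative on $\mathcal C$ and vanishes at $\xi$. The next lemma is a quantitative counterpart of the theorem of Mangasarian and Pang. It tests $\varphi$ at only $2p$ vectors, obtained from one evaluation of $J$.

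**LEMMA 3** *Let $\xi\in\mathcal C$ be normalized, and let $w'=J(z)$, where*

$$z_i=x_i-y_i+\frac{(M^\top v)_i+(N^\top v)_i}{\beta\omega_i}. \tag{9}$$

*If $\varphi(\xi_i)>0$ and $\varphi(\hat w'_i)>0$ for all $i$, then*

$$\sum_i\frac{(s_i(v))_+}{\omega_i}\le\beta\varphi(\xi),\qquad \sum_i\frac{(-s_i(v))_+}{\omega_i}>\beta\Bigl(\frac{\beta\gamma}2-\varphi(\xi)\Bigr).$$

**Proof:** Fix $i$. Put $\beta_i=\beta\omega_i$, $a=(M^\top v)_i$, $b=-(N^\top v)_i$ and $(X,Y)=w'_i-(x_i,y_i)$. By Lemma 2(b),

$$\begin{aligned}\varphi(\hat w'_i)-\varphi(\xi_i)&=-\tfrac12\beta_i\gamma_i-\beta_i\langle X,Y\rangle-\langle a,X\rangle-\langle b,Y\rangle\\&=-\tfrac12\beta_i\gamma_i-\beta_i\langle X+b/\beta_i,\,Y+a/\beta_i\rangle-s_i(v)/\beta_i.\end{aligned}$$

By (9), the two vectors in the last inner product are equal. Hence

$$s_i(v)/\beta_i<\varphi(\xi_i)-\tfrac12\beta_i\gamma_i.$$

Since $\gamma_i\ge0$ and $\varphi(\xi_i)>0$, this gives $(s_i(v))_+/\beta_i\le\varphi(\xi_i)$. It also gives $(-s_i(v))_+/\beta_i>\frac12\beta_i\gamma_i-\varphi(\xi_i)$. Summing over $i$ proves both claims. ∎

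## 4. A Potential Reduction Algorithm

No barrier for $\mathcal C$ is available, because $\Gamma$ is known only through $J$. We instead keep $\xi$ as a sum $\xi^1+\dots+\xi^D$ of linearly independent vectors of $\mathcal C$, and reduce

$$\Phi=\rho\ln B(\xi,\xi)-\ln|\det(\xi^1,\dots,\xi^D)|.$$

The input consists of weights $\omega_i\in[1,\Delta]$, a number $\chi\ge1$, an accuracy $\varepsilon\in(0,1]$, and a convex combination $w^0$ of points of $\Gamma$ of norm at most $R_0$, where $R_0\ge1$. Set

$$\rho=8\chi D,\qquad \tau=\frac1{4D},\qquad \theta=\frac\tau{4\rho},$$

$$U=\lceil\max\{\rho,\Delta,R_0,1/\varepsilon\}\rceil,\qquad \eta=U^{-10},\qquad R=U^{48}.$$

For each block, the initial basis contains the auxiliary vectors and the given convex combination of the lifted starting points. Its sum is normalized, and its determinant has absolute value $(2R)^{-2n}$.

**Step 1.** If $\gamma\le\varepsilon^2/4$, return $J(x-y)$. Otherwise put $\beta=2\rho/\gamma$.

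**Step 2.** Writing $\zeta=\sum_jh_j\xi^j$, solve the linear program in $(h,e)$

$$\begin{array}{ll}\text{minimize}&\beta B(\xi,\zeta)-\sum_jh_j\\ \text{subject to}&\sigma_i(\zeta)=0\ \text{ for all } i,\quad w(\zeta)-e\in\mathcal K,\quad\|h\|_\infty\le1,\quad\|e\|_\infty\le\eta.\end{array}$$

If its value is at most $-\tau$, replace each $\xi^j$ by $(1+\theta h_j)\xi^j$ and go to Step 1.

**Step 3.** Otherwise, linear programming duality gives $\alpha$ and $v\in(0^+\mathcal P)^*$ for which the function (8) satisfies

$$\sum_j|\varphi(\xi^j)-1|+\eta\bigl(\|M^\top v\|_1+\|N^\top v\|_1\bigr)<\tau. \tag{10}$$

Compute $w'$ from (9). If $\varphi$ is positive at all the vectors $\xi_i$ and $\hat w'_i$, return $v$.

**Step 4.** Otherwise, take one of these vectors at which $\varphi\le0$. Scale it by a positive factor to $\zeta=\sum_jc_j\xi^j$ with $\|c\|_\infty=1$, and let $c_l$ be a largest coefficient. Replace each $\xi^j$ by $(1-\theta c_j)\xi^j$, add $\theta\zeta$ to $\xi^l$, and go to Step 1.

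**LEMMA 4** *Suppose that the $\xi^j$, and any lift used in Step 4, lie in $\mathcal C$. Then each update keeps the basis in $\mathcal C$, keeps $\xi$ normalized, and reduces $\Phi$ by at least $\delta:=1/(128D^2\rho)$.*

**Proof:** The first two claims are immediate from the formulas.

In Step 2, all $B(\xi^j,\xi^k)$ are nonnegative, so $|B(\zeta,\zeta)|\le\gamma$. We use $\ln(1+u)\le u$, and $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. The change in $\Phi$ is at most

$$\theta\Bigl(\beta B(\xi,\zeta)-\sum_jh_j\Bigr)+(\rho+D)\theta^2\le-\theta\tau+2\rho\theta^2=-\delta.$$

Step 4 leaves $\xi$ unchanged and multiplies the determinant by $\prod_{j\ne l}(1-\theta c_j)$. From $\varphi(\zeta)\le0$ and (10) we get $\sum_jc_j\le\tau$. We claim that $S:=\sum_{j\ne l}c_j\le-\tau$. This is clear if $c_l\ge2\tau$. Otherwise $c_j=-1$ for some $j\ne l$, and $S\le-1+2D\tau=-1/2$. The logarithm of the determinant therefore grows by at least $-\theta S-D\theta^2\ge\delta$. ∎

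It remains to control the size of the iterates. The tolerance $\eta$ serves this purpose: through (10), it bounds the distance between each query and a convex combination of earlier points.

**THEOREM 2** *The algorithm stops after at most $4000D^2\rho^2\ln U$ iterations. It returns either a point $w\in\Gamma$ with $\operatorname{dist}(w,w^0+\mathcal K)\le\varepsilon$, or a vector $v\in(0^+\mathcal P)^*$ with*

$$\sum_i\frac{(-s_i(v))_+}{\omega_i}>\chi\sum_i\frac{(s_i(v))_+}{\omega_i}. \tag{11}$$

**Proof:** Note that $U\ge8D\ge32$. Let $\gamma^0$ and $\Phi^0$ be the initial values. Initially

$$\gamma_i\le R_0^2+(4n_i+2)+(R_0+1)^2\le3U^2,$$

so $0<\gamma^0\le U^4$. Put $r_k=2R_0+2kU^{38}$. We prove by induction that after $k\le U^8$ updates:

(i) every $\xi^j$ is a nonnegative combination of auxiliary vectors and lifts of points $(x_i',y_i')\in\Gamma_i$ with $\|x_i'-y_i'\|\le r_k$;

(ii) $\Phi\le\Phi^0-k\delta$ and $\gamma\le U^{28}$.

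Both hold for $k=0$. Since $J$ is nonexpansive, comparison with a starting point shows that a point of $\Gamma_i$ with $\|x_i'-y_i'\|\le r_{k+1}$ has norm at most $3R_0+r_{k+1}\le R$. Its lift is therefore a generator of $\mathcal C_i$.

Assume (i) and (ii) for some $k$. By Lemma 2(a),

$$\|x_i-y_i\|\le r_k+\gamma/(2R)\le r_k+1.$$

By (10), the last term of (9) has norm at most $\gamma/\eta\le U^{38}$. So any query made in this iteration has $\|z_i\|\le r_{k+1}$. This proves (i) for $k+1$, and Lemma 4 gives the bound on $\Phi$.

An update multiplies $\gamma$ by a factor between $(1-\theta)^2$ and $(1+\theta)^2$, so the new value is positive and at most $R^2$. By Lemma 2(a), all entries of the $\xi^j$ are then at most $2R^2$ in absolute value. The determinant thus exceeds its initial absolute value by a factor of at most

$$(2DR^2)^D(2R)^{D}\le R^{4D}\le U^{24\rho}.$$

Consequently

$$\rho\ln(\gamma/\gamma^0)\le\Phi-\Phi^0+24\rho\ln U. \tag{12}$$

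This gives $\gamma\le U^{28}$ and completes the induction.

If the test in Step 1 fails after $k$ updates, then $\gamma>U^{-3}$. By (12), $k\delta\le31\rho\ln U$, that is,

$$k\le3968D^2\rho^2\ln U\le62U^5.$$

This lies within the range of the induction and proves the iteration bound.

Suppose the algorithm stops in Step 1. Initially $w(\xi)$ is within $\sqrt{2n}/(2R)$ of $w^0$. Step 2 moves it by an element of $\mathcal K$ plus an error of norm at most $\eta$, and Step 4 does not move it. Hence $\operatorname{dist}(w(\xi),w^0+\mathcal K)\le2U^{-2}\le\varepsilon/2$. By Lemma 2(c), the returned point is within $\varepsilon/2$ of $w(\xi)$.

Suppose it stops in Step 3. Then $\varphi(\xi)\le D+1$ by (10), while $\beta\gamma/2=\rho\ge(\chi+1)(D+1)$. Lemma 3 now gives (11). ∎

A vector satisfying (11) shows which weight to change. This yields our main algorithmic result.

**THEOREM 3** *Suppose that (3) holds for given $\kappa\ge0$ and $\Delta\ge1$, with unknown weights $d_i$. Let $w^0$ be a given convex combination of points of $\Gamma$ of norm at most $R_0$, where $R_0\ge1$. Let $0<\varepsilon\le1$ and*

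$$L=\ln\bigl(2n(1+\kappa)\Delta R_0/\varepsilon\bigr).$$

*Then a point $w\in\Gamma$ with $\operatorname{dist}(w,w^0+\mathcal K)\le\varepsilon$ can be found in $O(n^4p^3(1+\kappa)^2L^2)$ iterations. If $\Delta=1$, then $O(n^4(1+\kappa)^2L)$ iterations suffice. Each iteration uses at most one linear program and one evaluation of $J$. In particular, if $w^0\in\mathcal F$, then $\operatorname{dist}(w,\mathcal F)\le\varepsilon$.*

**Proof:** If $\Delta=1$, take $\omega_i=1$ and $\chi=1+4\kappa$. Then (3) excludes (11), and Theorem 2 applies.

In general, take $\chi=2p(1+4\kappa)$ and start from $\omega_i=1$. We maintain $\omega_id_i\le1$ for all $i$, which implies $\omega_i\le\Delta$. Suppose a run returns $v$, and let $j$ maximize $(-s_j(v))_+/\omega_j$. By (11), the invariant and (3),

$$\frac{(-s_j(v))_+}{\omega_j}>2(1+4\kappa)\sum_i\frac{(s_i(v))_+}{\omega_i}\ge2(1+4\kappa)\sum_id_i(s_i(v))_+\ge2d_j(-s_j(v))_+.$$

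Thus $2\omega_jd_j<1$, so we may double $\omega_j$ and restart. There are at most $p\log_2\Delta$ restarts, and Theorem 2 bounds each run. ∎

For the XLCP, the starting point comes from linear programming and the answer can be made exact.

**COROLLARY 3** *Let an XLCP have rational data and satisfy (3) with scalar blocks, for given rational $\kappa$ and $\Delta$. One can find an exact solution, or determine that $\mathcal F\cap\Re^{2n}_+$ is empty, in time polynomial in the input length, $\kappa$ and $\log\Delta$. Under (2), the time is polynomial in the input length alone.*

**Proof:** Find $(x^0,y^0)\in\mathcal F\cap\Re^{2n}_+$ of polynomial length, if there is one. It is the midpoint of the complementary pairs $(2x^0,0)$ and $(0,2y^0)$. Here $J(z)=(z_+,(-z)_+)$, so all steps are rational.

To keep the numbers short, we round after each update that leaves $\gamma>\varepsilon^2/4$. Express each $\xi^j$ in the initial basis and round its coordinates upward to multiples of $2^{-P}$. Then rescale the blocks so that $\xi$ is normalized. This adds nonnegative multiples of initial vectors and applies positive block scalings, so it preserves property (i) in the proof of Theorem 2.

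The basis matrix has entries at most $U^{O(1)}$. Since $\Phi\le\Phi^0$ and $\gamma>U^{-3}$, its determinant has absolute value at least $U^{-O(\rho)}$, so its inverse has entries at most $U^{O(\rho)}$. Take $P$ to be a sufficiently large constant multiple of $\rho\log U$. Rounding then changes $\Phi$ by at most $\delta/2$ and $w(\xi)$ by at most $\eta$. The number of updates at most doubles and remains below $U^8$, and the error estimate in Theorem 2 still holds. All linear programs now have polynomial length.

The output is a complementary pair within $\varepsilon$ of $\mathcal F$. Fix its zero coordinates, and consider the resulting linear system for a nonnegative point of $\mathcal F$. If this system were infeasible, its least maximal violation would be at least $2^{-\ell}$, where $\ell$ is polynomial in the input length and independent of the zero pattern [20, Chapter 10]. So for a suitable $\varepsilon$ of polynomial length the system is feasible, and one more linear program gives an exact solution. ∎

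The last consequence concerns nonmonotone problems with arbitrary monotone terms. It includes affine variational inequalities over products of compact convex sets given only by their projections.

**COROLLARY 4** *Suppose that the domain of $A$ lies in a ball of known radius $R_1$ about the origin. Suppose that (3) holds, for given $\kappa$ and $\Delta$, with $s_i(v)=\langle v_i,(Q^\top v)_i\rangle$ and all $v\in\Re^n$. Then a point $x$ with*

$$\operatorname{dist}(0,Qx+q+A(x))\le\varepsilon$$

*can be found using a number of linear programs and resolvent evaluations polynomial in $n$, $\kappa$ and $\ln(2+\Delta+R_1+\|Q\|+\|q\|+1/\varepsilon)$.*

**Proof:** Take $M=Q$, $N=I$ and $\mathcal P=\{-q\}$. Write $J(0)=(x^1,x^1)$ and put $r=Qx^1+q-x^1$. For $0<\lambda<1$, write $J(-r/\lambda)=(x^2,x^2+r/\lambda)$. The combination of these two points with weights $1-\lambda$ and $\lambda$ is

$$w^0=(x^1,Qx^1+q)+\lambda(x^2-x^1,x^2-x^1),$$

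which lies within $3\lambda R_1$ of $\mathcal F$. Theorem 3 with accuracy $\lambda$ gives $(x,y)\in\Gamma$ with

$$\|Qx+q-y\|\le(1+\|Q\|)(1+3R_1)\lambda.$$

Since $-y\in A(x)$, it remains to choose $\lambda$ so that the right side is at most $\varepsilon$. ∎

## 5. Concluding Remarks

The copositivity condition behind the reformulations of [15, 21] is exactly the existence of a maximal monotone graph inside the constraints. A quantitative form of the same stationarity argument gives a polynomial algorithm for arbitrary monotone nonlinearities, and extends to problems of bounded handicap that contain no such graph.

Three questions remain. First, the handicap can be exponential in the input length, and the complexity of the general X-row-sufficient XLCP, which includes the P-matrix LCP, is open. Second, Corollary 2 uses convexity of the graph of $T$, and we do not know whether convexity of its values would suffice. Third, our bounds concern the algorithms given here and do not apply to descent methods on the smooth reformulations of [21]. We have not tried to optimize their exponents.
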